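\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathsf{D}}
\newcommand{\SF}{\mathsf{S}^{(F)}}
\newcommand{\SL}{\mathsf{S}^{(S)}}
\newcommand{\RF}{R^{(F)}}
\newcommand{\RS}{R^{(S)}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\step}[1]{\par\smallskip\underline{\emph{#1:}}}

\begin{document}
\title{Mixed Delays in Wyner's Soft-Handoff Network:\\ A Short Proof for Receiver-Only or\\ Transmitter-Only Conferencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the multiplexing gain region, found by Nikbakht, Wigger, and Shamai, of Wyner's soft-handoff network with ``fast'' and ``slow'' messages when only the receivers or only the transmitters confer. The two setups are treated together. One quantised back-substitution, run after or before the channel, achieves the region without successive decoding or dirty-paper coding. One sum-rate inequality gives all three converse bounds.
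\end{abstract}

\section{Introduction}
Cooperation between neighbouring terminals mitigates interference, but it takes time, and data with a tight deadline cannot wait for it. Nikbakht, Wigger, and Shamai \cite{NWS} quantified this conflict on Wyner's soft-handoff network \cite{Wyner}. In their model, ``slow'' messages can profit from a limited number of rate-limited conferencing rounds, and ``fast'' messages cannot. They determined the multiplexing gain region when conferencing takes place only at the receivers or only at the transmitters, and found the same region in both cases. The problem without ``fast'' messages had been solved for these two cases by Wigger, Timo, and Shamai \cite{WTS}. Later works treat mixed delays with conferencing on both sides and on other networks \cite{NWS-ITW,NWS-CoMP}.

The proof in \cite{NWS} has several separate parts. Its direct part uses successive decoding for receiver conferencing, and vector quantisation with dirty-paper coding for transmitter conferencing. Its converse consists of three bounds for each setup. Three of these six bounds are proved by separate chains of inequalities, and the other three are taken from \cite{WTS}.

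In this paper, we prove both characterizations in full from two short lemmas. The direct part rests on the observation that receivers and transmitters face the same task, namely to solve the linear equations $x_k+\alpha x_{k-1}=y_k$. For the receivers, $y_k$ is what was observed; for the transmitters, it is what should be observed. One protocol therefore serves both. The converse rests on the observation that the delay constraint, the rate constraint, and the limit on the number of rounds all lead to the same sum-rate bound. They only change which outputs are erased and which side information is supplied instead. The tools we need are a volume comparison, the law of large numbers, and textbook properties of entropy \cite{CT}. No result of \cite{NWS} or \cite{WTS} is used.

Several ingredients are known. The subnets and the positions of their ``fast'' users are those of \cite{WTS,NWS}. Exchanging quantised transmit signals was proposed, together with dirty-paper coding, by Ntranos, Maddah-Ali, and Caire \cite{NMC}. Linear interference cancellation is used with shared messages in \cite{EAV} and with quantised signals in \cite{NWS-CoMP}. Our converse lemma is a variant of the reconstruction arguments of Lapidoth, Levy, Shamai, and Wigger \cite{LLSW} and of El Gamal, Annapureddy, and Veeravalli \cite[Lemma~2]{EAV}, whose periodic choice of outputs we also follow. The split into odd and even users appears in the sum-rate bound of \cite{NWS}. Our contribution is the reduction of the whole proof, for both setups, to one protocol and one inequality.

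\section{Problem Setup}
We use the model of \cite{NWS}. There are $K$ transmitter (Tx) and receiver (Rx) pairs, also called users. Signals are vectors in $\mathbb{R}^n$, where $n$ is the blocklength, and we use the normalised norm $\|v\|^2:=\frac1n\sum_{t=1}^n v_t^2$. Rx~$k$ observes
\begin{equation}\label{eq:channel}
Y_k=X_k+\alpha X_{k-1}+Z_k,\qquad k\in\{1,\ldots,K\}.
\end{equation}
Here $\alpha$ is a fixed nonzero real number, $X_0=0$, and all noise symbols are independent standard Gaussians.

User $k$ has a ``fast'' and a ``slow'' message, $M_k=(M_k^{(F)},M_k^{(S)})$, which are uniform over sets of sizes $\lfloor 2^{nR_k^{(F)}}\rfloor$ and $\lfloor 2^{nR_k^{(S)}}\rfloor$. All messages and noises are independent. The input $X_k$ is a function of $M_k$ and satisfies $\|X_k\|^2\le P$.

Rx~$k$ guesses $M_k^{(F)}$ from $Y_k$ alone. The receivers then confer for $\D$ rounds. In round $j$, Rx~$k$ sends to each neighbour $\tilde k=k\pm1$ a discrete message $Q^{(j)}_{k\to\tilde k}$, computed from $Y_k$ and from what it received in earlier rounds. Every directed link obeys
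\begin{equation}\label{eq:link}
\sum_{j=1}^{\D}H\big(Q^{(j)}_{k\to\tilde k}\big)\le n\pi .
\end{equation}
Finally, Rx~$k$ guesses $M_k^{(S)}$ from $Y_k$ and all the conferencing messages it received.

A pair of average rates $\RF=\frac1K\sum_k R_k^{(F)}$ and $\RS=\frac1K\sum_k R_k^{(S)}$ is \emph{achievable} if there are codes of these rates for which the probability that some guess is wrong vanishes as $n\to\infty$.

\begin{definition}\label{def:mg}
Fix $\mu\ge0$ and let $\pi=\frac{\mu}{2}\log P$. The \emph{multiplexing gain region} $\mathcal{S}^\star(\mu)$ is the closure of the set of limits
\begin{equation*}
(\SF,\SL)=\lim_{K\to\infty}\lim_{P\to\infty}\frac{(\RF,\RS)}{\frac12\log(1+P)}
\end{equation*}
of achievable pairs. Limits along subsequences are allowed.\footnote{In \cite{NWS}, each coordinate is written as an upper limit. The two upper limits must be understood along common subsequences: otherwise, alternating between an all-``fast'' and an all-``slow'' scheme would give $(\frac12,\frac12)$, contrary to \eqref{eq:mg1}. Our scheme has true limits, and our converse bounds hold for every finite $K$ and $P$.}
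\end{definition}

\section{Main Results}
\begin{theorem}[Only Receiver-Conferencing]\label{thm:rx}
For all $\alpha\neq0$, $\mu\ge0$, and integers $\D\ge0$, a nonnegative pair $(\SF,\SL)$ lies in $\mathcal{S}^\star(\mu)$ if and only if
\begin{align}
2\SF+\SL&\le1,\label{eq:mg1}\\
\SF+\SL&\le\min\Big\{\frac12+\mu,\ \frac{2\D+1}{2\D+2}\Big\}.\label{eq:mg2}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:direct} and~\ref{sec:converse}.
\end{IEEEproof}

This is \cite[Theorem~3]{NWS}. Both parts of our proof are guided by the following equivalent form of \eqref{eq:mg1} and \eqref{eq:mg2}:
\begin{equation}\label{eq:one}
\SF+\SL\le\frac12+\min\Big\{\frac{\SL}{2},\ \mu,\ \frac{\D}{2\D+2}\Big\}.
\end{equation}

\section{Transmitter-Conferencing}
In the second setup, the $\D$ rounds take place between neighbouring transmitters before the channel is used. Now $Q^{(j)}_{k\to\tilde k}$ is a function of $M_k^{(S)}$ and of what Tx~$k$ received in earlier rounds, again subject to \eqref{eq:link}. The input $X_k$ is a function of $M_k$ and of all the conferencing messages received by Tx~$k$, and it satisfies $\|X_k\|^2\le P$. Rx~$k$ guesses both of its messages from $Y_k$ alone. Let $\tilde{\mathcal{S}}^\star(\mu)$ be the region of Definition~\ref{def:mg} for this setup. The next statement is \cite[Theorem~4]{NWS}.

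\begin{theorem}[Only Transmitter-Conferencing]\label{thm:tx}
Theorem~\ref{thm:rx} also holds with $\tilde{\mathcal{S}}^\star(\mu)$ in place of $\mathcal{S}^\star(\mu)$.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:direct} and~\ref{sec:converse}.
\end{IEEEproof}

From now on, \emph{node} $k$ means the terminal of user $k$ that confers: Rx~$k$ in Theorem~\ref{thm:rx} and Tx~$k$ in Theorem~\ref{thm:tx}.

\section{Proof of Achievability of Theorems~\ref{thm:rx} and~\ref{thm:tx}}\label{sec:direct}
\subsection{Scheme for one subnet}
Fix $d\in\{0,\D\}$. A \emph{subnet} consists of $2d+2$ consecutive users, numbered here $1,\ldots,2d+2$, such that its last transmitter and the transmitter preceding it are silent: $X_0=X_{2d+2}=0$. Define
\begin{equation*}
a:=\max\{|\alpha|,|\alpha|^{-1}\},\quad \gamma:=(3a)^{\D+1},\quad \rho:=\sqrt P/\gamma^2,
\end{equation*}
and let $P$ be so large that $\rho>4\gamma$.

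\step{Codebook construction}
Let $\cN(r,\delta)$ be a maximal subset of the ball $\{v\colon\|v\|\le r\}$ with pairwise distances greater than $\delta$. The balls of radius $\delta$ around its points cover this ball, and those of radius $\delta/2$ are disjoint. Comparing volumes gives
\begin{equation*}
(r/\delta)^n\le|\cN(r,\delta)|\le(1+2r/\delta)^n .
\end{equation*}
Every user takes $\cN(\rho,4\gamma)$ as its codebook. The quantiser $q$ maps a vector to a nearest point of $\cN(\sqrt P,1)$. The codebook has rate at least $R_{\mathrm c}$ and the quantiser has rate at most $R_{\mathrm q}$, where
\begin{equation*}
R_{\mathrm c}:=\log\frac{\sqrt P}{4\gamma^3},\qquad R_{\mathrm q}:=\log(1+2\sqrt P).
\end{equation*}
Both equal $\frac12\log P+O(1)$. Moreover, $\|q(v)\|^2\le P$ for all $v$, and $\|q(v)-v\|\le1$ whenever $\|v\|\le\sqrt P$.

\step{Conferencing}
Let $\cJ:=\{1,\ldots,2d+2\}\setminus\{d+2\}$, and suppose that each node $k\in\cJ$ holds a vector $y_k$. Starting from $x_0=x_{2d+2}=0$, the nodes work inwards from both ends:
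\begin{subequations}\label{eq:rec}
\begin{align}
x_k&=q(y_k-\alpha x_{k-1}), && k=1,\ldots,d+1,\label{eq:left}\\
x_{k-1}&=q\big((y_k-x_k)/\alpha\big), && k=2d+2,\ldots,d+3.\label{eq:right}
\end{align}
\end{subequations}
(For $d=0$, \eqref{eq:right} is empty.) The step with index $k$ is performed by node $k$. If $k\le d$, it sends the result to node $k+1$ in round $k$. If $k\ge d+3$, it sends the result to node $k-1$ in round $2d+3-k$. After $d$ rounds, every node $k$ knows $x_k$. The protocol uses $d$ rightward and $d$ leftward links, each once and at rate at most $R_{\mathrm q}$.

\begin{lemma}\label{lem:solve}
Let $\|y_k\|\le\sqrt P/\gamma$ for all $k\in\cJ$.
\begin{enumerate}
\item We have $\|x_k+\alpha x_{k-1}-y_k\|\le a$ for all $k\in\cJ$.
\item If $y_k=\xi_k+\alpha\xi_{k-1}+z_k$ for all $k\in\cJ$, where $\xi_0=\xi_{2d+2}=0$ and $\|z_k\|\le2$, then $\|x_k-\xi_k\|\le2\gamma$ for $k=1,\ldots,2d+1$.
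\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $B:=\sqrt P/\gamma\ge1$. Each recursion in \eqref{eq:rec} starts from $0$ and has at most $\D+1$ steps. Suppose that the $x$-vector entering its $i$-th step has norm at most $(3a)^{i-1}B$. Then the argument of $q$ has norm at most $2a(3a)^{i-1}B\le\sqrt P$. So the quantisation error has norm at most $1$, and the result has norm at most $(3a)^iB$. By induction, all quantisation errors have norm at most $1$, which gives Part~1.

The differences $x_k-\xi_k$ obey the recursions \eqref{eq:rec} with $z_k$ in place of $y_k$, and with $q$ replaced by the addition of these same errors. The same induction with $B=2$ gives Part~2.
\end{IEEEproof}

\step{Encoding and decoding}
With receiver conferencing, each Tx~$k\le2d+1$ sends the codeword of its message. The receivers run the protocol on $y_k=Y_k$, and Rx~$k\le 2d+1$ decides for the codeword nearest to $x_k$. Since $x_1=q(Y_1)$ uses no conferencing message, the message of user $1$ can be ``fast''.

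With transmitter conferencing, each Tx~$k\in\cJ$ takes the codeword of its message as $y_k$. The transmitters run the protocol and send $X_k=x_k$, which meets the power constraint. Rx~$k\in\cJ$ decides for the codeword nearest to $Y_k$. Since $y_{d+1}$ enters no conferencing message, the message of user $d+1$ can be ``fast''.

\step{Analysis}
By the law of large numbers, with probability tending to $1$ all noises satisfy $\|Z_k\|\le2$. Assume that they do. With receiver conferencing,
\begin{equation*}
\|Y_k\|\le(1+a)\rho+2\le3a\rho\le\sqrt P/\gamma,
\end{equation*}
so Part~2 of Lemma~\ref{lem:solve} gives $\|x_k-X_k\|\le2\gamma$. With transmitter conferencing, $\|y_k\|\le\rho\le\sqrt P/\gamma$, so Part~1 gives $\|Y_k-y_k\|\le a+2\le2\gamma$. Codewords are more than $4\gamma$ apart, and hence all decisions are correct. In either setup, the subnet thus delivers one ``fast'' and $2d$ ``slow'' messages, each of rate $R_{\mathrm c}$.

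\subsection{Time-sharing}
Given an offset $s\in\{0,\ldots,2d+1\}$, cut the users $s+1,\ldots,K$ into consecutive subnets, and silence all transmitters that are not in a complete subnet. This gives $\frac{K}{2d+2}-O(1)$ subnets. As $s$ varies, a given directed link occupies each position of a subnet at most once. It is thus used for at most $d$ offsets.

Let $\beta\in[0,1]$ and $\nu:=\beta\frac{\D}{2\D+2}$. During a fraction $1-\beta$ of the block, use the scheme with $d=0$. Divide the remaining time equally among the $2\D+2$ offsets of the scheme with $d=\D$. The conferences of all these segments run in parallel, so $\D$ rounds suffice. The resulting multiplexing gains are
\begin{equation}\label{eq:corner}
\Big(\frac{1-\beta}{2}+\frac{\beta}{2\D+2},\ \frac{2\D\beta}{2\D+2}\Big)=\Big(\frac12-\nu,\ 2\nu\Big),
\end{equation}
and each directed link carries a rate of at most $\nu R_{\mathrm q}$. If $\nu<\mu$ or $\nu=0$, then \eqref{eq:link} holds for all large $P$. Being closed, both regions therefore contain \eqref{eq:corner} whenever $0\le\nu\le\min\{\mu,\frac{\D}{2\D+2}\}$.

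Now let a nonnegative pair $(\SF,\SL)$ satisfy \eqref{eq:one}, and choose $\nu:=\max\{0,\SF+\SL-\frac12\}$. This $\nu$ lies in the above range, and $2\nu\le\SL$. Hence
\begin{equation*}
\SF+\SL\le\tfrac12+\nu\qquad\text{and}\qquad\SF\le\tfrac12-\nu .
\end{equation*}
The pair is thus obtained from \eqref{eq:corner} by sending ``slow'' bits in place of some ``fast'' bits and by lowering rates. This proves the direct part of both theorems.

\section{Proof of the Converse to Theorems~\ref{thm:rx} and~\ref{thm:tx}}\label{sec:converse}
Fix $K$, $P$, and a sequence of codes achieving $(\RF,\RS)$. In both setups, all inputs are functions of $M:=(M_1,\ldots,M_K)$, and all guesses are functions of $(Y_1,\ldots,Y_K)$. Since the Gaussian distribution maximizes entropy for a given variance,
\begin{equation}\label{eq:L}
h(Y_k)-h(Z_k)\le nL,\qquad L:=\tfrac12\log(1+\kappa P),
\end{equation}
where $\kappa:=1+\alpha^2$ with receiver conferencing (the inputs are then independent) and $\kappa:=(1+|\alpha|)^2$ with transmitter conferencing. A set used as a subscript denotes a tuple, as in $Y_\cO:=(Y_k)_{k\in\cO}$.

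\subsection{A sum-rate bound}
Let $d\ge0$ be an integer, and let $\cE\subseteq\{d+1,\ldots,K-d-1\}$ be a set of \emph{erased} indices, any two of which are at least $2d+2$ apart. Define the \emph{observed} indices and the \emph{anchors} by
\begin{equation*}
\cO:=\{1,\ldots,K\}\setminus\cE,\qquad \cA:=\{e\pm(d+1)\colon e\in\cE\}.
\end{equation*}

\begin{lemma}\label{lem:erase}
Let $W$ be a discrete random variable. Suppose that some function of $(Y_\cO,W)$ equals $X_\cA$ whenever all guesses are correct. Then, as $n\to\infty$,
\begin{multline}\label{eq:master}
K(\RF+\RS)\\ \le(K-|\cE|)L+|\cE|c_d+\frac{H(W)}{n}+o(1),
\end{multline}
where $c_d:=\frac12\log\sum_{j=-d-1}^{d}\alpha^{2j}$.
\end{lemma}
\begin{IEEEproof}
By Fano's inequality and the chain rule,
\begin{align}
&nK(\RF+\RS)-o(n)\le I(M;Y_\cO,X_\cA,Y_\cE)\nonumber\\
&\quad\le\big[h(Y_\cO)-h(Z_\cO)\big]+H(X_\cA|Y_\cO)\nonumber\\
&\qquad+\big[h(Y_\cE|Y_\cO,X_\cA)-h(Z_\cE)\big].\label{eq:three}
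\end{align}
The first term is at most $n(K-|\cE|)L$ by \eqref{eq:L}. The second is at most $H(W)+H(X_\cA|Y_\cO,W)\le H(W)+o(n)$, again by Fano's inequality, because $X_\cA$ takes no more values than $M$. For the third term, fix $e\in\cE$. By \eqref{eq:channel}, the following sum telescopes:
\begin{multline*}
\sum_{k=e-d}^{e+d+1}(-\alpha)^{e-k}(Y_k-Z_k)\\
=(-\alpha)^{-d-1}X_{e+d+1}-(-\alpha)^{d+1}X_{e-d-1}.
\end{multline*}
Every index $k\ne e$ in the sum is observed. So $Y_e$ equals a function of $(Y_\cO,X_\cA)$ plus the Gaussian vector $N_e:=\sum_{k=e-d}^{e+d+1}(-\alpha)^{e-k}Z_k$, and
\begin{equation*}
h(Y_e|Y_\cO,X_\cA)\le h(N_e)=h(Z_e)+nc_d .
\end{equation*}
The third term is therefore at most $n|\cE|c_d$.
\end{IEEEproof}

\subsection{Three choices of side information}
In each case below, we describe how $X_k$ is computed for an anchor $k\ge1$ when all guesses are correct (recall that $X_0=0$). We then let $n\to\infty$ in \eqref{eq:master}.

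\step{Number of rounds}
Take $d=\D$, a constant $W$, and $\cE=\{(2i-1)(\D+1)\colon1\le i\le m\}$, where $m:=\lfloor\frac{K}{2\D+2}\rfloor$. An anchor $k$ is a multiple of $2\D+2$, so all users within distance $\D$ of $k$ are observed. Information travels one hop per round. With receiver conferencing, the outputs of these users thus determine the guess of $M_k$, and hence $X_k$. With transmitter conferencing, they determine the messages of these users, and hence again $X_k$. Therefore
\begin{equation}\label{eq:b1}
K(\RF+\RS)\le(K-m)L+mc_{\D}.
\end{equation}

\step{Conferencing rate}
Take $d=0$, let $\cE$ consist of the even indices in $\{1,\ldots,K-1\}$, and let $W$ collect all conferencing messages received by odd nodes. Each pair of neighbours contributes one directed link, so $H(W)\le(K-1)n\pi$. An anchor $k$ is odd and thus observed. In either setup, $Y_k$ and the conferencing messages received by node $k$ determine first $M_k$ and then $X_k$. Therefore
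\begin{multline}\label{eq:b2}
K(\RF+\RS)\le\Big(\Big\lceil\frac{K-1}{2}\Big\rceil+1\Big)L\\
+\Big\lfloor\frac{K-1}{2}\Big\rfloor c_0+(K-1)\pi .
\end{multline}

\step{Delay of the ``fast'' messages}
Take $d=0$ and let $\cE$ consist of the indices of one parity in $\{1,\ldots,K-1\}$. An anchor $k$ has the other parity, so $Y_k$ is observed and determines $M_k^{(F)}$.
\begin{itemize}
\item With receiver conferencing, let $W$ collect the ``slow'' messages of the users of the other parity. Then $M_k$, and hence $X_k$, is known.
\item With transmitter conferencing, let $W$ collect the ``slow'' messages of the users in $\cE$. The remaining ``slow'' messages are decoded from $Y_\cO$. This determines the entire conference, and hence $X_k$.
\end{itemize}
Add the bounds \eqref{eq:master} for the two parities. The two sets $\cE$ have $K-1$ elements in total. No message belongs to both variables $W$, so their entropies sum to at most $nK\RS$. Subtracting $K\RS$ from both sides gives
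\begin{equation}\label{eq:b3}
K(2\RF+\RS)\le(K+1)L+(K-1)c_0 .
\end{equation}

Finally, set $\pi=\frac\mu2\log P$, divide \eqref{eq:b1}--\eqref{eq:b3} by $\frac K2\log(1+P)$, and let $P\to\infty$ and then $K\to\infty$. Since $L=\frac12\log P+O(1)$ and $c_d$ does not depend on $P$, we obtain \eqref{eq:mg2} and \eqref{eq:mg1}. This completes the proof of both theorems.

\begin{remark}
The argument also yields the capacity outer bound for receiver conferencing in \cite[Theorem~2]{NWS}. Its first inequality follows from \eqref{eq:b2}, because $c_0=\frac12\log(1+\alpha^2)-\log|\alpha|$. For the second, refine \eqref{eq:b3} at the two ends of the network. For the parity with $1\in\cO$, use $h(Y_1)-h(Z_1)\le\frac n2\log(1+P)$. When the erased parity is that of $K$, the output $Y_K$ is not needed for any reconstruction and $X_{K-1}$ can be included in $X_\cA$. So $Y_K$ can be moved to the third term of \eqref{eq:three}, where it also costs at most $\frac n2\log(1+P)$. This gives
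\begin{equation*}
K(2\RF+\RS)\le(K-1)(L+c_0)+\log(1+P),
\end{equation*}
which implies the second inequality in the form derived in the proof in \cite{NWS}. (The statement in the arXiv version has an extra factor $\frac12$ before its first logarithm, evidently a misprint.)
\end{remark}

\section{Conclusion}
We proved the mixed-delay multiplexing gain region of the soft-handoff network, with conferencing at the receivers only or at the transmitters only, from one protocol and one inequality. The proof also explains the duality observed in \cite{NWS}: the conference inverts the channel of a subnet, and the inverse can be applied on either side of the channel. The scheme is designed for high signal-to-noise ratios. Its rate $R_{\mathrm c}$ falls short of $\frac12\log P$ by a constant that grows linearly in $\D$, and we have not treated the finite-power inner bound of \cite[Theorem~1]{NWS}, on which the multiplexing gain results do not depend.

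\begin{thebibliography}{9}
\bibitem{NWS}
H.~Nikbakht, M.~Wigger, and S.~Shamai (Shitz), ``Mixed delay constraints in Wyner's soft-handoff network,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~1171--1175. Theorem numbers refer to arXiv:1801.05681.

\bibitem{Wyner}
A.~D. Wyner, ``Shannon-theoretic approach to a Gaussian cellular multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, pp.~1713--1727, 1994.

\bibitem{WTS}
M.~Wigger, R.~Timo, and S.~Shamai (Shitz), ``Conferencing in Wyner's asymmetric interference network: Effect of number of rounds,'' arXiv:1603.05540, 2016.

\bibitem{NWS-ITW}
H.~Nikbakht, M.~Wigger, and S.~Shamai (Shitz), ``Mixed delay constraints at maximum sum-multiplexing gain,'' in \emph{Proc. IEEE ITW}, 2018.

\bibitem{NWS-CoMP}
H.~Nikbakht, M.~Wigger, and S.~Shamai (Shitz), ``Coordinated multi point transmission and reception for mixed-delay traffic,'' \emph{IEEE Trans. Commun.}, vol.~69, no.~12, 2021; arXiv:2012.07615.

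\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{NMC}
V.~Ntranos, M.~A. Maddah-Ali, and G.~Caire, ``On uplink-downlink duality for cellular IA,'' arXiv:1407.3538, 2014.

\bibitem{EAV}
A.~El Gamal, V.~S. Annapureddy, and V.~V. Veeravalli, ``Degrees of freedom (DoF) of locally connected interference channels with coordinated multi-point (CoMP) transmission,'' arXiv:1109.1604, 2011.

\bibitem{LLSW}
A.~Lapidoth, N.~Levy, S.~Shamai (Shitz), and M.~Wigger, ``Cognitive Wyner networks with clustered decoding,'' arXiv:1203.3659, 2012.
\end{thebibliography}
\end{document}
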